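# Optimality of Private Information in Bayesian Routing Games with Non-Unique Path Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner observes the random state of a transportation network and sends private route recommendations. Ambrogio, Cianfanelli and Como characterized when she can induce the system optimum, assuming one origin-destination pair, an injective link-path incidence matrix, affine delays and a full-support optimum. We give a necessary and sufficient condition that needs none of these assumptions, and show that garbling never helps to reach the optimum. We then prove three sharper results for acyclic networks with one origin-destination pair. First, a polynomial-size linear system in the cross moments of optimal flows and delays is necessary for optimality. It is also sufficient if the incidence matrix is injective, or if the fluctuations are nondegenerate and below an explicit bound. Second, for affine delays and full support, finitely many moments of the prior decide optimality if and only if the incidence matrix is injective. Third, again for affine delays and full support, independent link states with equal expected free-flow path times guarantee optimality if and only if every undirected cycle consists of two directed paths. This class contains all series-parallel networks.

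**Index Terms.** Routing games, information design, private signals, flow decomposition, network topology.

## I. Introduction

Drivers who minimize their own travel time do not, in general, minimize total travel time. When road conditions are uncertain, a better informed planner can reduce this inefficiency by recommending a route to each driver in private [4], [5]. The recommendations must be obedient: a driver must prefer the suggested route, given what the suggestion reveals. A basic question is when obedient recommendations can remove the inefficiency altogether.

For affine delays and a full-support optimum, the question was answered on parallel links in [2], [3]. The most general answer we know is due to Ambrogio, Cianfanelli and Como [1, Theorem 2]. It covers networks with one origin-destination pair and an injective link-path incidence matrix. There the optimum has a single path decomposition, whose obedience is a condition on the first two moments of the state. Injectivity fails as soon as two route choices occur in series. The planner then has a continuum of decompositions in every state, and she could also randomize among them, which is called garbling. Both issues are left open in [1, Example 5].

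Related work follows several directions. Koessler, Scarsini and Tomala [6] develop the equilibrium notion for garbled policies, and Zhu and Savla [7] compute optimal private policies by moment methods. For public signals and affine delays with random offsets, Griesbach et al. [8] show that full disclosure is always optimal exactly on series-parallel networks. Recent papers treat heterogeneous beliefs [9] and competing mediators [10].

In this paper we treat networks with non-unique path flows.

- **Theorem 1** characterizes optimality for any network, any number of origin-destination pairs, and strictly increasing convex delays with finite second moments. It needs no support assumption, and shows that garbled or unfair policies reach the optimum only when a deterministic fair policy does.

The other results concern acyclic networks with one origin-destination pair.

- **Theorem 2** gives a linear system with one inequality for each pair of links. It is always necessary. It is sufficient on injective networks, and on all other networks when the fluctuations are small and nondegenerate. It contains [1, Theorem 2].
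- **Theorem 3** shows that some restriction on the prior is unavoidable. On every non-injective network, even with affine delays and full support, no finite number of moments decides optimality.
- **Theorem 4** identifies, for affine delays and full support, exactly the networks on which independent link states and equal expected free-flow path times guarantee optimality. The earlier guarantee [1, Proposition 5] asks only for uncorrelated states, but needs injectivity and a Metzler condition that depends on the slopes.

Some of our tools are borrowed. The minimax argument of Theorem 1 goes back to Hart and Schmeidler [11], and related dual tests of obedience appear in [12], [13]. The quantity it computes is the Bayesian counterpart of the polytope swap regret of [14]. Writing a cross-moment matrix as a sum of best-response pairs, as we do for Theorem 2, is the idea behind profile swap regret [15]. Compact descriptions of linear deviations appear in [16]. The graph class of Theorem 4 was introduced, for a different purpose, in [17].

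Section II states the problem and Section III collects preliminary facts. Section IV contains the main results, Section V gives examples, and Section VI concludes.

### A. Notation

We write $x'$ for the transpose of $x$ and $[x]$ for the diagonal matrix with diagonal $x$. The all-ones vector is $\mathbf 1$, and $\mathbf 1_R$ is the indicator vector of a link or set of links $R$. Vector inequalities are entrywise. The pseudoinverse of $\Sigma$ is $\Sigma^+$.

## II. Problem formulation and preliminary results

### A. Transportation network model

We use the model of [1]. The network is a finite directed multigraph with nodes $\mathcal V$ and links $\mathcal E$. Link $e$ has tail $\sigma(e)$ and head $\xi(e)$. Each origin-destination pair $k$ has a throughput $\upsilon_k>0$ and a nonempty set $\Gamma_k$ of simple paths. Let $\Gamma=\bigcup_k\Gamma_k$, and write $i\sim j$ if paths $i,j$ serve the same pair. The link-path incidence matrix $A$ has columns $a_i$, $i\in\Gamma$. Put

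$$
\mathcal Z=\Big\{z\in\mathbb R_+^\Gamma:\sum_{i\in\Gamma_k}z_i=\upsilon_k\ \ \forall k\Big\},\qquad \mathcal F=A\mathcal Z,\qquad \mathcal Z(x)=\{z\in\mathcal Z:Az=x\}.
$$

The state $\Theta$ is a random vector in $\mathbb R_+^{\mathcal E}$. The delay $\tau_e(\theta_e,x_e)\ge0$ is measurable, and it is continuously differentiable, strictly increasing and convex in $x_e$. We assume throughout that $\tau_e(\Theta_e,\sum_k\upsilon_k)$ has a finite second moment. The cost of path $i$ is $c_i(\theta,x)=\sum_{e\in i}\tau_e(\theta_e,x_e)$.

The total travel time $\sum_ex_e\tau_e(\theta_e,x_e)$ is strictly convex in $x$, so it has a unique minimizer $f^*(\theta)$ in $\mathcal F$. We denote the optimal flow, the delays at the optimum and the optimal cost by

$$
F=f^*(\Theta),\qquad L_e=\tau_e(\Theta_e,F_e),\qquad C^*=\mathbb E[F'L].
$$

### B. Information structure and equilibrium

Consider any private signal policy, possibly garbled or unfair, together with a measurable equilibrium. Let $Z_i$ be the random mass of users on path $i$. A user knows which path she takes, so she cannot gain by switching to $j$ whenever she would take $i$. Integrating over users gives

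$$
\mathbb E\big[Z_i\big(c_i(\Theta,AZ)-c_j(\Theta,AZ)\big)\big]\le0\qquad\forall\, i\sim j. \tag{1}
$$

A random vector $Z\in\mathcal Z$ satisfying (1) is called an *obedient assignment*. It may depend on randomness other than $\Theta$. These are the Bayes correlated Wardrop equilibria of [6].

A *rule* is a measurable map $z$ from states to $\mathcal Z$, which recommends path $i$ to a mass $z_i(\theta)$ of users. It is *obedient* if $z(\Theta)$ satisfies (1). By [1, Example 1, Proposition 4 and Theorem 1], the Bayesian Wardrop equilibria of deterministic fair policies are exactly the flows $Az$ with $z$ an obedient rule.

### C. Problem formulation

**Definition 1.** Optimality is *achievable* if there is a rule $z$ with $Az(\Theta)=F$ almost surely and

$$
\mathbb E\big[z_i(\Theta)\,(a_i-a_j)'L\big]\le0\qquad\forall\, i\sim j. \tag{2}
$$

Our problem is to decide when this holds. We usually omit the argument $\Theta$.

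## III. Preliminary considerations

Theorem 1 uses none of the assumptions in this section.

### A. Acyclic networks

**Assumption 1.** There is one origin-destination pair $(o,d)$, with unit throughput and at least two paths. The network is acyclic, and every node and link lies on a path from $o$ to $d$.

We then number the nodes $1,\dots,|\mathcal V|$ so that $\sigma(e)<\xi(e)$ for all $e$. A vector in $\mathbb R^{\mathcal E}$ is *balanced* if inflow equals outflow at every node other than $o$ and $d$. Its *value* is its outflow at $o$. The balanced vectors of value zero form the space $\mathcal C$ of *circulations*. For $\psi\in\mathbb R^{\mathcal V}$, let $(\nabla\psi)_e=\psi_{\xi(e)}-\psi_{\sigma(e)}$. We use three standard facts on flows [18].

- **(F1)** The nonnegative balanced vectors are the vectors $Az$ with $z\ge0$, and $Az$ has value $\mathbf 1'z$.
- **(F2)** The balanced vectors form the range of $A$, the differences $a_i-a_j$ span $\mathcal C$, and $\mathcal C^\perp=\{\nabla\psi:\psi\in\mathbb R^{\mathcal V}\}$.
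- **(F3)** Every circulation $q$ is a positive combination of signed incidence vectors $\chi$ of simple undirected cycles, each satisfying $\chi_eq_e>0$ on its links.

### B. Affine delays

**Assumption 2.** $\tau_e(\theta_e,x_e)=x_e/\alpha_e+\theta_e$, with $\alpha_e>0$, for every link $e$.

**Assumption 3.** $F>0$ almost surely.

**Remark 1.** The hypotheses of [1, Theorem 2] imply Assumptions 1–3, once we discard the trivial one-path case and delete the nodes and links that lie on no path. Indeed, a full-support path flow uses all remaining links, and an optimal flow contains no directed cycle.

Under Assumptions 1 and 2, let the columns of $N$ be a basis of $\mathcal C$, and put $Q=N(N'[\alpha]^{-1}N)^{-1}N'$. Then $Qu$ is the unique circulation such that

$$
y'[\alpha]^{-1}Qu=y'u\qquad\forall\, y\in\mathcal C. \tag{3}
$$

Let $f^0$ be the unique balanced vector of value one with $[\alpha]^{-1}f^0\perp\mathcal C$. Let $\mu$ and $K$ be the mean and the covariance matrix of $\Theta$. By (F2), all paths have the same expected free-flow time if and only if $\mu\perp\mathcal C$.

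**Proposition 1.** *Let Assumptions 1 and 2 hold. If $f^0-Q\theta/2\ge0$, then this vector is $f^*(\theta)$. If Assumption 3 also holds, then almost surely*

$$
F=f^0-\tfrac12Q\Theta,\qquad L-\tfrac12\Theta\perp\mathcal C. \tag{4}
$$

*Proof.* The minimizer of $x'[\alpha]^{-1}x+\theta'x$ on the affine space $f^0+\mathcal C\supseteq\mathcal F$ is characterized by $2[\alpha]^{-1}x+\theta\perp\mathcal C$. By (3), it equals $f^0-Q\theta/2$. If it is nonnegative, it lies in $\mathcal F$ and equals $f^*(\theta)$. Conversely, a positive $f^*(\theta)$ is a local, hence global, minimizer on $f^0+\mathcal C$. Finally, $2L-\Theta=2[\alpha]^{-1}F+\Theta$. ∎

## IV. Main results

We first characterize optimality in the general model. We then study conditions that involve only moments, and finally conditions on the topology.

### A. Optimality conditions

A *deviation plan* is a row-stochastic matrix $D\in\mathbb R_+^{\Gamma\times\Gamma}$ with $D_{ij}=0$ unless $i\sim j$. A user who follows it takes path $j$ with probability $D_{ij}$ when told to take $i$. Define

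$$
J(D)=\mathbb E\Big[\max_{z\in\mathcal Z(F)}z'DA'L\Big].
$$

**Theorem 1.** *In the model of Section II, the following are equivalent.*

1. *Optimality is achievable.*
2. *Some obedient assignment has expected total travel time $C^*$.*
3. *$J(D)\ge C^*$ for every deviation plan $D$.*

*Moreover, if $\mathcal R$ is the set of rules with $Az=F$ almost surely, then*

$$
\min_{z\in\mathcal R}\ \sum_{i\in\Gamma}\max_{j\sim i}\mathbb E\big[z_i(a_i-a_j)'L\big]=C^*-\min_DJ(D). \tag{5}
$$

*Proof.* Clearly 1 implies 2. Let $Z$ be as in 2. The optimum is unique in every state, so $AZ=F$ almost surely. The path costs in (1) are then the entries of $A'L$, which depend on $\Theta$ only. Hence $z=\mathbb E[Z\mid\Theta]$ belongs to $\mathcal R$ and satisfies (2). Thus 2 implies 1.

We next prove (5). Every vertex of $\mathcal Z(x)$ is a basic solution, so it is the value at $x$ of one of finitely many affine maps. Choosing in each state the first feasible basic solution that maximizes $z'DA'L$ gives a measurable rule. Therefore $\mathcal R$ is nonempty, and

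$$
J(D)=\max_{z\in\mathcal R}\mathbb E[z'DA'L].
$$

The set $\mathcal R$ is convex, closed and bounded in the Hilbert space of square-integrable functions, so it is weakly compact. The linear map $z\mapsto G(z)$, with $G_{ij}(z)=\mathbb E[z_i(a_i-a_j)'L]$, is weakly continuous. Thus $G(\mathcal R)$ is a compact convex set of matrices. For $z\in\mathcal R$,

$$
\sum_{i,j}D_{ij}G_{ij}(z)=C^*-\mathbb E[z'DA'L].
$$

The two sides of (5) are the min-max and the max-min of this expression, and they agree by the minimax theorem.

Since $G_{ii}=0$, the sum on the left of (5) is nonnegative, and it vanishes exactly when (2) holds. Hence 1 and 3 are equivalent. ∎

Condition 3 lets the planner use a different decomposition against each deviation plan, found state by state through a linear program. If $A$ is injective, $\mathcal Z(F)$ is a single point $z^*$. Under Assumptions 1–3, condition 3 then reduces by (4) to $\mathbb E[z_i^*(a_i-a_j)'\Theta]\le0$ for all $i,j$. This is the condition of [1, Theorem 2].

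### B. Moment conditions

Theorem 1 involves the whole prior and infinitely many inequalities. Under Assumption 1, we now look for a finite test in terms of the link-by-link matrix

$$
H=\mathbb E[FL'],
$$

whose columns are balanced.

**Definition 2.** A matrix $H\in\mathbb R^{\mathcal E\times\mathcal E}$ with balanced columns is *admissible* if there is $\Lambda\in\mathbb R^{\mathcal E\times\mathcal V}$ with balanced columns such that

$$
\Lambda_{g\,\xi(e)}-\Lambda_{g\,\sigma(e)}\le H_{ge}\quad\forall\, g,e\in\mathcal E,\qquad\text{with equality if } g=e. \tag{6}
$$

This linear system has $|\mathcal E||\mathcal V|$ unknowns and $O(|\mathcal E|^2)$ constraints, however many paths there are. Up to scaling, row $g$ of $H$ lists the delays expected by the users routed through $g$. Row $g$ of $\Lambda$ is a node potential for those users.

**Proposition 2.** *Under Assumption 1, a matrix $H$ with balanced columns is admissible if and only if there are vectors $u_i\in\mathbb R^{\mathcal E}$, $i\in\Gamma$, such that*

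$$
H=\sum_ia_iu_i',\qquad (a_i-a_j)'u_i\le0\quad\forall\, i,j. \tag{7}
$$

*Proof.* See Appendix A. ∎

The difficulty is to realize the vectors $u_i$ by a nonnegative rule. Let $P$ be the orthogonal projector onto $\mathcal C$, and put

$$
\bar f=\mathbb E[F],\qquad \beta=\min_e\bar f_e,\qquad Y=P(L-\mathbb E[L]),\qquad \Sigma=\mathbb E[YY'],
$$

$$
\kappa=\mathbb E\|Y\|_1\cdot\operatorname{ess\,sup}\|\Sigma^+Y\|_1 .
$$

The vector $Y$ is the part of the delay fluctuations that affects comparisons between paths. The number $\kappa$ does not change when $Y$ is multiplied by a nonzero constant.

**Assumption 4.** The range of $\Sigma$ is $\mathcal C$, $\beta>0$, $\kappa<\infty$, and almost surely

$$
F\ge(1-\delta)\bar f,\qquad\text{where }\ \delta=\frac{\beta^2}{3\kappa}.
$$

**Theorem 2.** *Let Assumption 1 hold. If optimality is achievable, then $H=\mathbb E[FL']$ is admissible. The converse holds if $A$ is injective, and it also holds under Assumption 4.*

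*Proof.* If $z$ achieves optimality, the vectors $u_i=\mathbb E[z_iL]$ satisfy (7), so $H$ is admissible.

Conversely, let the $u_i$ satisfy (7). Suppose that $A$ is injective and let $z$ be the unique decomposition of $F$. Then $\sum_ia_i(u_i-\mathbb E[z_iL])'=0$ forces $u_i=\mathbb E[z_iL]$, and (2) follows.

Now let Assumption 4 hold. Put $\ell=\mathbb E\|Y\|_1>0$ and $m=P\,\mathbb E[L]$, so that $PL=m+Y$. We have $\kappa\ge\mathbb E[Y'\Sigma^+Y]=\dim\mathcal C\ge1$. Some node has two outgoing links, and no path uses both, so $\beta\le1/2$. Hence $\delta\le1/12$.

Replace each $u_i$ by $Pu_i$. The inequalities in (7) are unchanged, and

$$
\sum_ia_iu_i'=\mathbb E[F(m+Y)'],\qquad\sum_iu_i=m. \tag{8}
$$

The second identity follows from the first by adding the rows of the links that leave $o$. By Assumption 4 and (F1), there is a rule $\zeta$ such that

$$
F=(1-\delta)\bar f+\delta A\zeta. \tag{9}
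$$

*Step 1: a seminorm.* Let $|u|_\Gamma=\max_{i,j}(a_i-a_j)'u$. Clearly $|u|_\Gamma\le\|u\|_1$. We claim that $|u'y|\le|u|_\Gamma\|y\|_1$ for all $y\in\mathcal C$. Choose a path $i(e)$ through each link $e$, and let $x=\sum_e|y_e|a_{i(e)}$. Both $x$ and $x+y$ are nonnegative and balanced, with value $\|y\|_1$, so the claim follows from (F1). In particular, almost surely,

$$
|u'\Sigma^+Y|\le\frac{\kappa}{\ell}\,|u|_\Gamma\qquad\forall\, u. \tag{10}
$$

*Step 2: the vectors $u_i$ are small.* For every path $j$, the vector $\bar f-\beta a_j$ is nonnegative and balanced, with value $1-\beta$. Path $i$ is shortest for the lengths $u_i$, so (F1) gives $(\bar f-a_i)'u_i\ge\beta(a_j-a_i)'u_i$. Maximizing over $j$ yields $(\bar f-a_i)'u_i\ge\beta|u_i|_\Gamma$. On the other hand, (8), (9) and $\mathbb E[Y]=0$ give

$$
\sum_i(\bar f-a_i)'u_i=-\mathbb E[F'Y]=\delta\,\mathbb E[(\bar f-A\zeta)'Y]\le\delta\ell .
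$$

Therefore

$$
|m|_\Gamma\le\sum_i|u_i|_\Gamma\le\frac{\delta\ell}{\beta}. \tag{11}
$$

*Step 3: reserving mass on each path.* Define

$$
v_i=u_i-\delta\,\mathbb E[\zeta_i(m+Y)]\in\mathcal C,\qquad t_i=\frac{3\kappa}{2\ell}|v_i|_\Gamma .
$$

By (11),

$$
\sum_i|v_i|_\Gamma\le\frac{\delta\ell}{\beta}+\delta\Big(\frac{\delta\ell}{\beta}+\ell\Big)\le\frac{2\delta\ell}{\beta}.
$$

So $\sum_it_i\le3\kappa\delta/\beta=\beta$, and $\bar f-At\ge0$. By (F1), there is $\bar z\in\mathcal Z(\bar f)$ with $\bar z\ge t$.

*Step 4: the rule.* Set

$$
z_i=\delta\zeta_i+(1-\delta)\,\bar z_i\,(1-m'\Sigma^+Y)+v_i'\Sigma^+Y. \tag{12}
$$

By (10) and (11), $|m'\Sigma^+Y|\le\beta/3\le1/6$. The second term of (12) is thus at least $\frac{11}{12}\cdot\frac56\,t_i\ge\frac23t_i$. By (10), the third term is at least $-\frac23t_i$. Hence $z\ge0$.

By (8) and (9), $\sum_ia_iv_i'=(1-\delta)\bar fm'$. The terms of $Az$ that contain $\Sigma^+Y$ therefore cancel, and $Az=F$. In particular $\mathbf 1'z=1$.

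Finally, $\mathbb E[(m+Y)Y']\Sigma^+=\Sigma\Sigma^+=P$. Since $m$ and $v_i$ lie in $\mathcal C$,

$$
\mathbb E[z_iPL]=\delta\,\mathbb E[\zeta_i(m+Y)]+(1-\delta)\bar z_i(m-Pm)+Pv_i=u_i .
$$

As $a_i-a_j\in\mathcal C$, the inequalities in (7) give (2). ∎

Theorem 2 allows nonlinear delays. For affine delays, it becomes a test on the mean and covariance of the state.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and put $\tilde H=(f^0-\frac12Q\mu)\mu'-\frac12QK$.*

*(i) Under Assumption 3, $H$ is admissible if and only if $\tilde H$ is.*

*(ii) Fix $\beta_0>0$ and a bounded, centered random vector $\Xi$ with nonsingular covariance. There is $\varepsilon_0>0$, independent of $\mu$, with the following property. If $\Theta=\mu+\varepsilon\Xi\ge0$, with $0<\varepsilon\le\varepsilon_0$ and $f^0-\frac12Q\mu\ge\beta_0\mathbf 1$, then optimality is achievable if and only if $\tilde H$ is admissible.*

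*Proof.* (i) By (4), $\tilde H=\mathbb E[F\Theta']$ and $L-\Theta/2=\nabla\Psi$ for an integrable random vector $\Psi$. The matrix $\mathbb E[F\Psi']$ has balanced columns. So $\Lambda$ solves (6) for $\tilde H$ if and only if $\Lambda/2+\mathbb E[F\Psi']$ solves it for $H$.

(ii) Compute $\kappa$ with $P\Xi$ in place of $Y$. Let $\rho=\operatorname{ess\,sup}\|Q\Xi\|_\infty$ and $\varepsilon_0=2\beta_0^3/(3\kappa\rho)$. Then

$$
f^0-\tfrac12Q\Theta\ge\Big(1-\frac{\beta_0^2}{3\kappa}\Big)\big(f^0-\tfrac12Q\mu\big)>0 .
$$

By Proposition 1, the left side is $F$ and $Y=\varepsilon P\Xi/2$. Hence Assumptions 3 and 4 hold, and we conclude by (i) and Theorem 2. ∎

For parallel links arranged in series, the system can be solved in closed form.

**Corollary 2.** *Let Assumption 1 hold, and let the network consist of stages $\mathcal E_1,\mathcal E_2,\dots$ of parallel links, connected in series. Then $H$ is admissible if and only if*

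$$
\sum_{g\in\mathcal E_t}\min_{e\in\mathcal E_s}H_{ge}\ \ge\ \sum_{e\in\mathcal E_s}H_{ee}\qquad\forall\, s,t. \tag{13}
$$

*Suppose also that Assumptions 2 and 3 hold, that $\mu\perp\mathcal C$, and that each stage has two links. If $X_s$ is the optimal flow on the upper link of stage $s$, then (13) is equivalent to*

$$
|\operatorname{Cov}(X_s,X_t)|\le\operatorname{Var}(X_s)\qquad\forall\, s,t. \tag{14}
$$

*Proof.* Let $x^s$ be the difference between the columns of $\Lambda$ at the head and at the tail of stage $s$. The $x^s$ are arbitrary balanced vectors, that is, vectors with the same sum on every stage. Condition (6) says that $x^s_g\le\min_{e\in\mathcal E_s}H_{ge}$ for all $g$, and that $x^s_g=H_{gg}$ for $g\in\mathcal E_s$. Such vectors exist exactly when (13) holds.

For the second claim, use $\tilde H$ in place of $H$. By (4) and $\mu\perp\mathcal C$, the state of the upper link of stage $s$ minus that of the lower link is $-\rho_s(X_s-\mathbb E[X_s])$ for a constant $\rho_s>0$. Subtract the mean state of that lower link from both sides of (13). The left side becomes $-\rho_s|\operatorname{Cov}(X_s,X_t)|$, and the right side becomes $-\rho_s\operatorname{Var}(X_s)$. ∎

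Theorem 2 restricts the prior when $A$ is not injective. The next result shows that every exact test based on finitely many moments needs some such restriction.

**Theorem 3.** *Fix a network and slopes satisfying Assumptions 1 and 2, and an integer $n\ge2$. The following are equivalent.*

1. *$A$ is not injective.*
2. *There are two finitely supported priors that satisfy Assumption 3 and have the same joint moments of all orders up to $n$, such that optimality is achievable for exactly one of them.*

*Proof.* If $A$ is injective, achievability depends only on $\mu$ and $K$, by Theorem 2 and Corollary 1(i). Suppose that $A$ is not injective.

*Step 1: prescribing the optimum.* Fix $\psi$ with $\nabla\psi\ge2[\alpha]^{-1}\mathbf 1$, for instance a large multiple of the node numbering. Given a random vector $X\in\mathcal F$, let $\Theta=\nabla\psi-2[\alpha]^{-1}X\ge0$. Then $f^0-Q\Theta/2=X$, so $F=X$ and $L=\nabla\psi-[\alpha]^{-1}X$. Writing $\langle x,y\rangle=x'[\alpha]^{-1}y$, condition (2) becomes

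$$
\mathbb E\big[z_i\langle a_i-a_j,X\rangle\big]\ge0\qquad\forall\, i,j. \tag{15}
$$

Since $\Theta$ is affine in $X$, it suffices to match the moments of $X$. No path is contained in another, so

$$
\langle a_i-a_j,a_i\rangle>0\qquad\forall\, i\ne j. \tag{16}
$$

*Step 2: two laws with equal moments.* The $a_i$ are distinct $0$–$1$ vectors, so they are the vertices of $\mathcal F$. All have value one, so a linear dependence among them is an affine dependence. Hence some $a_p$ is an affine combination of the others, and $\mathcal F_p=\operatorname{conv}\{a_i:i\ne p\}$ has the same affine hull as $\mathcal F$.

Let $a_q$ be a vertex of $\mathcal F$ adjacent to $a_p$. By (16), the relatively open set

$$
\mathcal N=\{x\in\mathcal F:\langle a_p-a_q,x\rangle<0\}
$$

contains $a_q$. Choose $x_0\in\mathcal N$ strictly inside the edge from $a_q$ to $a_p$. This edge is a face of $\mathcal F$, so $x_0\notin\mathcal F_p$. Choose also $y\in\mathcal N$ in the relative interior of $\mathcal F_p$. For distinct $t_1,\dots,t_{n+1}$ close to $1$, the points $x_h=x_0+t_h(y-x_0)$ lie in $\mathcal N\cap\mathcal F_p$.

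Put $t_0=0$. The divided-difference weights $w_h=\prod_{l\ne h}(t_h-t_l)^{-1}$, $0\le h\le n+1$, are nonzero. They satisfy $\sum_hw_h\phi(x_h)=0$ for every polynomial $\phi$ of degree at most $n$. Rescale them so that $w_0>0$ and the positive weights sum to one. Their positive and negative parts are then probability laws $\nu^+$ and $\nu^-$ with equal moments up to order $n$. Only $\nu^+$ charges $x_0$.

Let $\nu^0$ be uniform on $\{a_i:i\ne p\}$, and let $\bar z\in\mathcal Z$ be uniform on $\Gamma\setminus\{p\}$. We have $A\bar z>0$, because $a_p$ is in the span of the other columns. For $\eta,\varepsilon\in(0,1)$, let

$$
X^\pm\sim(1-\eta)\nu^0+\eta\nu^\pm,\qquad X^\pm_\varepsilon=(1-\varepsilon)X^\pm+\varepsilon A\bar z .
$$

The vectors $X^+_\varepsilon$ and $X^-_\varepsilon$ are positive and have equal moments up to order $n$.

*Step 3: optimality is achievable for $X^-_\varepsilon$.* Each atom of $X^-$ lies in $\mathcal F_p$, so it has a decomposition $z$ with $z_p=0$. Use the rule $(1-\varepsilon)z+\varepsilon\bar z$. For $i=p$, the left side of (15) is zero. For $i\ne p$ and $j\ne i$, it is continuous in $(\eta,\varepsilon)$, and it is positive at $(0,0)$ by (16). We can therefore fix $\eta>0$ such that (15) holds for all small $\varepsilon$.

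*Step 4: optimality is not achievable for $X^+_\varepsilon$.* Suppose that it is achievable along a sequence $\varepsilon\to0$. A rule consists of one point of the compact set $\mathcal Z$ for each atom of $X^+$. A subsequence thus converges to a decomposition $z$ of $X^+$ that satisfies (15).

At the vertices $a_i$, $i\ne p$, we have $z_p=0$. All other atoms lie in $\mathcal N$, and $z_p>0$ at $x_0$. Hence $\mathbb E[z_p\langle a_p-a_q,X^+\rangle]<0$, which contradicts (15). Any sufficiently small $\varepsilon>0$ therefore gives the two priors. ∎

### C. Sufficient conditions for optimality

On parallel links with affine delays and full support, optimality is achievable when the link states are uncorrelated and have equal means [1, Corollary 4]. The analogous statement fails on some larger networks [1, Example 4]. For independent states, we now find exactly where it holds.

**Definition 3** ([17]). A network satisfying Assumption 1 is *CS4* if every simple undirected cycle has a single source and a single sink. Equivalently, every such cycle is the union of two directed paths with the same endpoints.

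The Wheatstone network is CS4, and so is every two-terminal series-parallel network. The latter follows by induction on the compositions. In such a network, every simple undirected path between the terminals is directed. A cycle that meets both components of a composition consists of two such paths.

**Proposition 3.** *Let a network satisfy Assumption 1 and not be CS4. Then there are slopes $\alpha$ with $f^0>0$, and links $e,g$ on no common path, such that $Q_{ge}>0$.*

*Proof.* See Appendix B. ∎

**Theorem 4.** *For a network satisfying Assumption 1, the following are equivalent.*

1. *The network is CS4.*
2. *Optimality is achievable whenever Assumptions 2 and 3 hold, the entries of $\Theta$ are independent, and all paths have the same expected free-flow time.*

*Proof.* Assume 1 and the hypotheses in 2. We construct a decomposition $z$ of $F$ such that

$$
z_i\ \text{is nonincreasing in }\theta_e\text{ for }e\in i,\ \text{ and nondecreasing in }\theta_e\text{ for }e\notin i. \tag{17}
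$$

*Step 1: a box of states.* By independence, the support of $\Theta$ is the product of the supports of its entries. By (4) and continuity, $f^0-Q\theta/2\in\mathcal F$ on this product, and hence on its convex hull.

Let $\mathcal E^\circ$ be the set of links $e$ such that $Q\mathbf 1_e\ne0$ and $\Theta_e$ is not almost surely constant. For $e\in\mathcal E^\circ$, the support of $\Theta_e$ is bounded, because $\mathcal F$ is. Let $\underline\theta_e<\overline\theta_e$ be its extreme points, and put

$$
s_e=\frac{\overline\theta_e-\theta_e}{\overline\theta_e-\underline\theta_e},\qquad q^e=\tfrac12(\overline\theta_e-\underline\theta_e)\,Q\mathbf 1_e .
$$

Then $f^*(\theta)=h+\sum_{e\in\mathcal E^\circ}s_eq^e$ for a fixed vector $h$, and this expression lies in $\mathcal F$ for every $s\in[0,1]^{\mathcal E^\circ}$.

*Step 2: cycles.* Decompose each $q^e$ by (F3). Index all resulting cycles by $c$. Cycle $c$ has weight $w_c>0$ and signed incidence vector $\chi_c$, and it comes from link $e(c)$. Sign agreement and (3) give

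$$
0<\chi_c'[\alpha]^{-1}Q\mathbf 1_{e(c)}=(\chi_c)_{e(c)} .
$$

Since the network is CS4, $\chi_c=\mathbf 1_{R_c}-\mathbf 1_{\tilde R_c}$ for two link-disjoint directed paths with the same endpoints. The display shows that $e(c)\in R_c$.

Let $r=h-\sum_cw_c\mathbf 1_{\tilde R_c}$. By sign agreement, $r$ is $h$ minus the sum of the negative parts of the $q^e$. Each entry of $r$ is thus the minimum over the box of the corresponding entry of $h+\sum_es_eq^e$. Hence $r\ge0$, and

$$
f^*(\theta)=r+\sum_cw_c\Big(s_{e(c)}\mathbf 1_{R_c}+(1-s_{e(c)})\mathbf 1_{\tilde R_c}\Big). \tag{18}
$$

*Step 3: the rule.* For each $c$, add an auxiliary link from the first node of $R_c$ to its last node. The enlarged network is acyclic. Put flow $r$ on the original links and flow $w_c$ on auxiliary link $c$. This is a unit flow from $o$ to $d$, because $r+\sum_cw_c\mathbf 1_{\tilde R_c}=h$. It does not depend on the state. Fix a path decomposition of it.

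Draw a path from this decomposition. Replace each auxiliary link $c$ on it, independently, by $R_c$ with probability $s_{e(c)}$ and by $\tilde R_c$ otherwise. The result is a directed walk in an acyclic network, hence a path. Let $z_i(\theta)$ be the probability that it equals $i$. By (18), $Az=F$.

A path that contains $\tilde R_c$ cannot revisit the part of the node order between the endpoints of $\tilde R_c$, so it avoids $e(c)$. Therefore $z_i$ is a nonnegative combination of products of factors $s_e$ with $e\in i$ and factors $1-s_e$ with $e\notin i$. This proves (17).

*Step 4: obedience.* A random variable has nonnegative covariance with any bounded nondecreasing function of itself. Condition on all entries of $\Theta$ other than $\Theta_e$. Independence and (17) give $\operatorname{Cov}(z_i,\Theta_e)\le0$ for $e\in i$ and $\operatorname{Cov}(z_i,\Theta_e)\ge0$ for $e\notin i$. By (4) and $\mu\perp\mathcal C$,

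$$
2\,\mathbb E[z_i(a_i-a_j)'L]=\sum_{e\in i\setminus j}\operatorname{Cov}(z_i,\Theta_e)-\sum_{e\in j\setminus i}\operatorname{Cov}(z_i,\Theta_e)\le0 .
$$

Thus 1 implies 2.

*The converse.* Suppose that the network is not CS4, and take $\alpha,e,g$ from Proposition 3. Let $\Theta=\nabla\psi+\varepsilon B\mathbf 1_e$, where $\psi_v=v$ and $B$ is uniform on $\{-1,1\}$. For small $\varepsilon>0$, we have $\Theta\ge0$ and $F=f^0-\varepsilon BQ\mathbf 1_e/2>0$. All hypotheses in 2 hold.

Suppose that $z$ achieves optimality, and fix a path $j$ through $e$. Every path $i$ through $g$ avoids $e$, so $(a_i-a_j)'L=-\varepsilon B/2$ by (4). Hence $\mathbb E[z_iB]\ge0$. Summing over these paths gives $\mathbb E[F_gB]\ge0$. But $\mathbb E[F_gB]=-\varepsilon Q_{ge}/2<0$, a contradiction. ∎

**Remark 2.** On a CS4 network, uncorrelated entries suffice in statement 2 if $A$ is injective or Assumption 4 holds. Indeed, when $\mu\perp\mathcal C$, we have $\tilde H=f^0\mu'-QK/2$, and the first term can be absorbed into $\Lambda$. Admissibility then depends only on $K$, up to a positive factor. Since $f^0=\bar f>0$, a small multiple of a diagonal $K$ is the covariance of an independent prior covered by Theorem 4. So $\tilde H$ is admissible, and Theorem 2 applies.

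## V. Examples

The examples use stages of two parallel links in series, where $A$ is not injective. As before, $X_s$ is the optimal flow on the upper link of stage $s$.

**Example 1.** The two-stage network is the open case raised in [1, Example 5]. Take any delays and any prior allowed in Section II. Let $T_s$ be the delay of the lower link of stage $s$ minus that of the upper link, at the optimum.

A decomposition is determined by the mass $h$ that uses both upper links. It ranges between $\underline h=\max\{0,X_1+X_2-1\}$ and $\overline h=\min\{X_1,X_2\}$. The other three masses are $X_1-h$, $X_2-h$ and $1-X_1-X_2+h$. A path is shortest exactly when it is shortest in each stage. So (2) says that, for $\{s,t\}=\{1,2\}$,

$$
\mathbb E[hT_s]\in I_s:=\Big[\max\{0,\mathbb E[X_tT_s]\},\ \min\{\mathbb E[X_sT_s],\ \mathbb E[(X_1+X_2-1)T_s]\}\Big].
$$

The attainable vectors $\mathbb E[hT]$ form a compact convex subset of the plane. By separation, optimality is achievable if and only if $I_1$ and $I_2$ are nonempty and

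$$
\mathbb E\big[\max\{\underline h\,\omega'T,\ \overline h\,\omega'T\}\big]\ \ge\ \min_{u\in I_1\times I_2}\omega'u\qquad\forall\,\omega\in\mathbb R^2 .
$$

In the next two examples, delays are affine with $\alpha=\mathbf 1$, and $B_0,B_1,\dots$ are independent uniform signs. Each lower link has state $1$. The upper link of stage $s$ has state $1-4\varepsilon W_s$, with $\varepsilon>0$ small. Then $X_s=\frac12+\varepsilon W_s$ and $T_s=2\varepsilon W_s$. In both examples $W$ is bounded and centered, with nonsingular covariance, so Assumption 4 holds for small $\varepsilon$.

**Example 2.** Take two stages, with $W_1=B_1$ and $W_2=cB_1+B_2$ for a fixed real $c$. Each stage alone admits an optimal rule, by Theorem 4. By (14), for small $\varepsilon$ the whole network admits one if and only if $|c|\le1$. When $|c|>1$, the advice for the second stage predicts the first stage better than the advice for the first stage does.

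**Example 3.** Take three stages, with $W_s=2B_0+B_s$. The variances of the $W_s$ are $5$ and their covariances are $4$. So (14) holds, and optimality is achievable for small $\varepsilon$.

The choice of decomposition matters here. Suppose that the planner draws the three links independently given the state. A user told to go up, down, down then prefers to deviate in the first stage, since

$$
\mathbb E[X_1(1-X_2)(1-X_3)T_1]=-\tfrac32\varepsilon^2+O(\varepsilon^3)<0 .
$$

The rule (12) induces the same link flows and is obedient.

## VI. Conclusion

We characterized when private recommendations achieve the system optimum on arbitrary networks, and showed that garbling is never needed for this purpose. On acyclic networks with one origin-destination pair, a polynomial-size moment test is exact for injective incidence matrices and for small nondegenerate fluctuations. With affine delays and full support, injectivity is exactly what makes moments decisive for all priors. In the same setting, the CS4 property is exactly what makes independent states with equal expected path times sufficient. We have not extended Theorems 2–4 to several origin-destination pairs, and we do not know whether Theorem 4 holds without full support.

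## References

[1] A. Ambrogio, L. Cianfanelli, and G. Como, "On optimality of private information in Bayesian routing games," arXiv:2509.03357, 2025.

[2] L. Cianfanelli, A. Ambrogio, and G. Como, "Information design in Bayesian routing games," in *Proc. IEEE CDC*, 2023, pp. 3945–3949.

[3] A. Ambrogio, L. Cianfanelli, and G. Como, "Information design for congestion minimization in transportation networks," *IFAC-PapersOnLine*, vol. 58, no. 30, pp. 181–185, 2024.

[4] S. Das, E. Kamenica, and R. Mirka, "Reducing congestion through information design," in *Proc. Allerton*, 2017, pp. 1279–1284.

[5] H. Tavafoghi and D. Teneketzis, "Informational incentives for congestion games," in *Proc. Allerton*, 2017, pp. 1285–1292.

[6] F. Koessler, M. Scarsini, and T. Tomala, "Correlated equilibria in large anonymous Bayesian games," *Mathematics of Operations Research*, 2024. See also arXiv:2107.06312.

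[7] Y. Zhu and K. Savla, "Information design in nonatomic routing games with partial participation: Computation and properties," *IEEE Trans. Control of Network Systems*, vol. 9, no. 2, pp. 613–624, 2022.

[8] S. M. Griesbach, M. Hoefer, M. Klimm, and T. Koglin, "Public signals in network congestion games," arXiv:2205.09823, 2022.

[9] Y. Hu and B. L. Ferguson, "Robust information design with heterogeneous beliefs in Bayesian congestion games," arXiv:2604.10831, 2026.

[10] Z. Wang and A. Anastasopoulos, "Fragmented obedient equilibria in routing games," arXiv:2610.39225, 2026.

[11] S. Hart and D. Schmeidler, "Existence of correlated equilibria," *Mathematics of Operations Research*, vol. 14, no. 1, pp. 18–25, 1989.

[12] H. de Oliveira and R. Lamba, "Rationalizing dynamic choices," arXiv:2504.05251, 2025.

[13] L. Doval, R. Eilat, T. Liu, and Y. Zhou, "Revealed information," arXiv:2411.13293, 2024.

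[14] Y. Mansour, M. Mohri, J. Schneider, and B. Sivan, "Strategizing against learners in Bayesian games," in *Proc. COLT*, 2022.

[15] E. R. Arunachaleswaran, N. Collina, Y. Mansour, M. Mohri, J. Schneider, and B. Sivan, "Swap regret and correlated equilibria beyond normal-form games," arXiv:2502.20229, 2025.

[16] G. Farina and C. Pipis, "Polynomial-time linear-swap regret minimization in imperfect-information sequential games," arXiv:2307.05448, 2023.

[17] J. D. Buhler, K. Agrawal, P. Li, and R. D. Chamberlain, "Efficient deadlock avoidance for streaming computation with filtering," in *Proc. PPoPP*, 2012, doi:10.1145/2145816.2145846.

[18] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin, *Network Flows: Theory, Algorithms, and Applications*. Prentice Hall, 1993.

## Appendix: Proofs

### A. Proof of Proposition 2

Assume (7). Let $\lambda_{iv}$ be the distance from $o$ to $v$ for the link lengths $u_i$. It is well defined because the network is acyclic. Then $\nabla\lambda_i\le u_i$, with equality on the links of the shortest path $i$. The matrix $\Lambda=\sum_ia_i\lambda_i'$ has balanced columns. Summing the inequality for link $e$ over the paths $i$ through $g$ gives (6).

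Conversely, assume (6), and put $M_{ge}=H_{ge}-\Lambda_{g\,\xi(e)}+\Lambda_{g\,\sigma(e)}$. Column $e$ of $M$ is nonnegative and balanced, and $M_{ee}=0$. By (F1), it equals $\sum_ir_{ie}a_i$, where $r_{ie}\ge0$ and $r_{ie}=0$ for $e\in i$. By (F2), $\Lambda=\sum_ia_i\lambda_i'$ for some $\lambda_i\in\mathbb R^{\mathcal V}$. The vectors $u_i=r_i+\nabla\lambda_i$ satisfy $H=\sum_ia_iu_i'$ and $(a_i-a_j)'u_i=-a_j'r_i\le0$. ∎

### B. Proof of Proposition 3

*Step 1: four paths.* Some simple undirected cycle splits into at least four maximal directed segments. Among them, choose a segment $R_3$, from $s$ to $t$, that minimizes $t-s$. By minimality, the other segment ending at $t$ starts at a node $\hat s<s$. Likewise, the other segment starting at $s$ ends at a node $\hat t>t$. Define three more paths.

- $R_1$ is the part of the segment from $\hat s$ to $t$ that begins at its last node below $s$.
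- $R_2$ is the part of the segment from $s$ to $\hat t$ that ends at its first node above $t$.
- To obtain $R_4$, walk from $\hat s$ to $\hat t$ along the rest of the cycle, which avoids $s$ and $t$. Stop at the first node above $t$, and keep the part that begins at the last preceding node below $s$.

The first and last links of $R_4$ are traversed forwards. A backward link would therefore belong to a maximal directed segment with both ends strictly between $s$ and $t$, contrary to minimality. So $R_4$ is directed.

The paths $R_1,\dots,R_4$ share no links and no interior nodes, and all their interior nodes lie strictly between $s$ and $t$. Let $e$ and $g$ be the first links of $R_1$ and $R_2$. Both leave the set $\{v\le s\}$, so no path contains both.

Fix one incoming link for each node $v\le s$ other than $o$, and one outgoing link for each node $v\ge t$ other than $d$. These links form two disjoint trees. Extend $R_1,\dots,R_4$ along the trees to paths from $o$ to $d$, with incidence vectors $a_1,\dots,a_4$. Let $\mathcal E_0$ be the set of links they use.

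A circulation $q$ supported on $\mathcal E_0$ takes a constant value $y_i$ on $R_i$. The balanced vector $q-\sum_iy_ia_i$ is supported on the two trees, so it vanishes. Hence the circulations supported on $\mathcal E_0$ are the vectors $\sum_iy_ia_i$ with $\sum_iy_i=0$.

*Step 2: the slopes.* Let $\psi_v$ be $0$ for $v<s$, $1$ for $s\le v<t$, $2$ for $v=t$, and $3$ for $v>t$. For $\varepsilon>0$ and every link $l$, put

$$
\psi^\varepsilon_v=\psi_v+\varepsilon v,\qquad x^\varepsilon=a_1+a_2+a_3+30a_4+\varepsilon^2A\mathbf 1,\qquad \frac1{\alpha_l}=r^\varepsilon_l=\frac{(\nabla\psi^\varepsilon)_l}{x^\varepsilon_l}>0 .
$$

Then $[\alpha]^{-1}x^\varepsilon\perp\mathcal C$, so $f^0$ is a positive multiple of $x^\varepsilon$, and $f^0>0$.

As $\varepsilon\to0$, we have $r^\varepsilon_l\to\infty$ outside $\mathcal E_0$. On $\mathcal E_0$, $r^\varepsilon_l$ has a finite limit $r_l$. These limits sum to $2$, $2$, $1$ and $1/10$ along $R_1,\dots,R_4$, respectively. They equal $1/2$ on the tree link into $s$ and on the tree link out of $t$, and they vanish on the other tree links. So, for $q=\sum_iy_ia_i$,

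$$
\sum_{l\in\mathcal E_0}r_lq_l^2=2y_1^2+2y_2^2+y_3^2+\frac{y_4^2}{10}+\frac{(y_2+y_3)^2}{2}+\frac{(y_1+y_3)^2}{2}. \tag{19}
$$

*Step 3: the limit.* Let $q^\varepsilon=Q\mathbf 1_e$ for these slopes. By (3), for small $\varepsilon$,

$$
q^\varepsilon_e=\sum_lr^\varepsilon_l(q^\varepsilon_l)^2\ \ge\ \frac12\sum_{l\in\mathcal E_0}r_l(q^\varepsilon_l)^2+\sum_{l\notin\mathcal E_0}(q^\varepsilon_l)^2 .
$$

By (19), the right side is a fixed positive definite form on $\mathcal C$. So $q^\varepsilon$ stays bounded, and the equality then forces $q^\varepsilon_l\to0$ outside $\mathcal E_0$.

Every limit point of $q^\varepsilon$ is therefore of the form $\sum_iy_ia_i$ with $\sum_iy_i=0$. Apply (3) to the differences of $a_1,\dots,a_4$ and pass to the limit. This gives

$$
2y_1+\frac{y_1+y_3}{2}-1\;=\;2y_2+\frac{y_2+y_3}{2}\;=\;y_3+\frac{y_1+y_2+2y_3}{2}\;=\;\frac{y_4}{10}.
$$

The unique solution with zero sum is $y=\frac{2}{165}(34,\,1,\,-10,\,-25)$. Hence $Q_{ge}=q^\varepsilon_g\to y_2=2/165$, and $Q_{ge}>0$ for small $\varepsilon$. ∎
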